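# ACCURACY OF THE WHITE NOISE APPROXIMATION FOR FUNCTIONS WITH MANY EDGES

Claude

*Autonomous unpublished manuscript*

Functions with edges are commonly studied in Gaussian white noise, although they are observed through finitely many points. We determine when the two descriptions are statistically equivalent. The target is piecewise constant on $[0,1]^d$, $d\ge2$, and jumps by about $\eta$ across each of $m\le n\eta^2$ separated edges. The edges are hyperplanes or graphs of Hölder smoothness $\alpha\ge1$. For density estimation, Poisson counts and Gaussian regression with uniform random design, the squared Le Cam distance to white noise has exact order $\min\{1,m\eta^2(ns)^{1-1/d}\}$, where $s$ is an explicit rate for estimating the slope of an edge. Neither a deterministic design nor a constant multiple of the sample size improves on this order. For straight edges, equivalence holds if and only if $m\eta^{2/d}\to0$. If they are known to be horizontal, $m\eta^2\log(1/\eta)\to0$ suffices.

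*Key words and phrases.* Asymptotic equivalence, density estimation, discontinuity, discrepancy, edge, Le Cam distance, nonparametric regression, wavelet.

## 1. Introduction.

Gaussian white noise is the working model for much of the theory of edge estimation [Korostelev and Tsybakov (1993), Candès and Donoho (2002)]. Actual data consist of sample points, photon counts or noisy values at design points. For smooth targets, the passage from such data to white noise is justified by asymptotic equivalence theorems, which transfer every procedure and every bounded loss from one model to the other. We ask how far this justification extends to discontinuous targets.

Hall, McKay and Turlach (1996) supplied the right scale for the question. They let the number $m$ of jumps of a density grow with the sample size $n$, and let the jump size $\eta$ shrink. They analyzed a wavelet estimator as though its empirical coefficients were normal, and then showed that this was harmless for that estimator under squared error. We find when a normal approximation is harmless for all procedures at once, in the multivariate version of their model where jumps become edges.

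Our conclusions concern piecewise-constant functions in dimension $d\ge2$, with $m\le n\eta^2$ separated edges. Let $s$ be the rate, given in (2.2), at which the slope of an edge can be estimated. Asymptotic equivalence holds if and only if
$$m\eta^2(ns)^{1-1/d}\to0,$$
and the same quantity, capped at 1, is the exact order of the squared Le Cam distance. For one edge of smoothness 2 in the plane, the condition is $\eta=o(n^{-1/5})$. For one straight edge, a model with finitely many parameters, the distance has order $\eta^{1/d}$. This drops to $O\{\eta\log^{1/2}(1/\eta)\}$ if the edge is known to be horizontal. Uncertainty about orientation is therefore what limits the approximation.

The upper bounds use Haar systems that are sheared along a pilot estimate of each edge and flattened in proportion to $s$. The lower bounds use tomography. The likelihood, as a function of the position and tilt of an edge, contains a Radon transform of the noise. We construct a bounded loss that inverts this transform at a scale finer than the spacing of the observations. At that scale, noise carried by points is sparse and white noise is not.

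Equivalence theory for curves began with Brown and Low (1996) and Nussbaum (1996), whose localization argument we use. For univariate densities, Brown, Carter, Low and Zhang (2004) reached compact classes of smoothness $1/2$, a condition that excludes jumps. Ray and Schmidt-Hieber (2018) found the exact order of the distance for Hölder exponents in $(1/2,1]$. Reiss (2008) treated multivariate regression with smoothness above $d/2$. Our couplings adapt those of Brown, Cai, Low and Zhang (2002) and Brown, Carter, Low and Zhang (2004). Comparing Bayes risks over independent blocks goes back to Brown and Zhang (1998). The exponent $1-1/d$, and the use of nearly orthogonal test functions, are familiar from discrepancy and strong approximation [Roth (1954), Beck (1985), Alexander (1990)]. Lower bounds of that kind do not themselves bound a Le Cam distance, which permits arbitrary transformations of the data.

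## 2. Methodology and theoretical results.

### 2.1. *Model for the target function.*

Put $q=d-1$ and write $x=(x',x_d)\in[0,1]^q\times[0,1]$. Let $m\ge1$ and $0<\eta\le1/4$. The edges are graphs of functions $g_1,\dots,g_m$ on $[0,1]^q$ satisfying
$$|g_l-(l-\tfrac12)/m|\le1/(8m).$$
They cut the cube into $m+1$ layers. The target $f$ takes values $c_0,\dots,c_m$ on these layers, where
$$\tfrac12\le c_l\le2,\qquad \eta/2\le|c_l-c_{l-1}|\le2\eta .$$
Both the edges and the levels are unknown.

Fix $L>0$. For $1\le\alpha<\infty$, we require the derivatives of $g_l$ of orders $1,\dots,\lceil\alpha\rceil-1$ to be bounded by $L$. Those of order $\lceil\alpha\rceil-1$ must be Hölder continuous with exponent $\alpha-\lceil\alpha\rceil+1$ and constant $L$. For $\alpha=\infty$ we require $g_l$ to be affine. Write $\mathcal F_\alpha$ for the resulting class.

For comparison, let $\mathcal F_{\rm hor}$ be the class in which every $g_l$ is constant. It is also defined for $d=1$. Throughout we assume
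$$m\le n\eta^2, \tag{2.1}$$
so that a jump is at least comparable to the standard error of the average over a layer.

### 2.2. *Experiments.*

We consider three sampling experiments.

- *Density estimation:* $n$ independent observations have density $f$. Here the class is restricted by $\int f=1$.
- *Poisson counts:* a Poisson process has intensity $nf$.
- *Regression:* we observe $X_i$ and $Y_i=f(X_i)+\epsilon_i$ for $i\le n$, with independent uniform $X_i$ and standard normal $\epsilon_i$.

Each has a Gaussian companion $\mathcal G_n$ with the same parameter set. For the first two it is $dY=2\sqrt{nf}\,dx+dW$, where $dW$ is white noise on the cube. For regression, with this or any other design, it is $dY=\sqrt n f\,dx+dW$.

### 2.3. *Le Cam distance.*

For experiments $\mathcal E=(P_f)$ and $\mathcal E'=(P'_f)$, the deficiency is
$$\delta(\mathcal E,\mathcal E')=\inf_{\mathsf K}\sup_f\|\mathsf KP_f-P'_f\|_{\rm TV}.$$
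The infimum is over Markov kernels, and $\|P-Q\|_{\rm TV}=\sup_A|P(A)-Q(A)|$. The Le Cam distance $\Delta$ is the larger of the two deficiencies. Asymptotic equivalence means $\Delta\to0$.

### 2.4. *Main theorem.*

Define
$$h=\min\{m^{-1},(n\eta^2)^{-\alpha/(\alpha+q)}\},\qquad s=h^{1-1/\alpha},\qquad \psi^2=m\eta^2(ns)^{1-1/d}. \tag{2.2}$$
For $\alpha=\infty$ this means $h=s=(n\eta^2)^{-1}$.

**THEOREM.** *Assume* (2.1), *and let $\mathcal E_n$ be any of the three sampling experiments. The following hold for $n\ge n_0$. The positive constants $c,C,n_0$ depend only on $d,\alpha,L$ and, in* (ii), *on $K$.*

(i) *On $\mathcal F_\alpha$, with $d\ge2$ and $1\le\alpha\le\infty$,*
$$c\min(1,\psi)\le\Delta(\mathcal E_n,\mathcal G_n)\le C\min(1,\psi).$$

(ii) *Fix $K\ge1$. Let $\mathcal S$ be $\mathcal E_N$ with $N\le Kn$, or regression with standard normal errors on any deterministic design of at most $Kn$ points. On the classes in* (i),
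$$\delta(\mathcal S,\mathcal G_n)\ge c\min(1,\psi).$$
*Moreover, $\delta(\mathcal S,\mathcal G_n)\to1$ if $\psi\to\infty$.*

(iii) *On $\mathcal F_{\rm hor}$, with $d\ge1$,*
$$\Delta(\mathcal E_n,\mathcal G_n)^2\le Cm\eta^2\log(1/\eta).$$

REMARK 2.1 (Necessary and sufficient conditions). If $m\le(n\eta^2)^{\alpha/(\alpha+q)}$, then
$$\psi^2=m(n\eta^2)^{q/(\alpha+q)}\cdot\eta^{2/d}.$$
The first factor is the effective number of parameters of the edges, and each contributes $\eta^{2/d}$. For one edge with $\alpha<\infty$ and $\eta\ge n^{-1/2}$, equivalence holds if and only if
$$\eta=o\big(n^{-d(d-1)/\{2(\alpha+d^2-1)\}}\big).$$

REMARK 2.2 (Small entropy is not enough). Both $\mathcal F_\infty$ and $\mathcal F_{\rm hor}$ have $O(m)$ parameters, and local Hellinger entropy $O(m)$ at every scale; see Step 2. Take $\eta=m^{-3/4}$, and let $m\le n^{2/5}$ tend to infinity as slowly as we please. Then $\Delta\to0$ on $\mathcal F_{\rm hor}$, whereas $\Delta\to1$ on $\mathcal F_\infty$. By comparison, multinomial experiments with $m$ comparable cell probabilities are asymptotically Gaussian whenever $m\log m=o(\sqrt n)$ [Carter (2002)].

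REMARK 2.3 (Choice of design). By (i) and (ii), no deterministic design approximates white noise to a better order than a random design. A regular grid can be worse. If $m\le n^{1/d}/8$, its squared distance has order $\min(1,m\eta^2n^{1-1/d})$ for every $\alpha\ge1$.

For the upper bound, the edges meet $O(mn^{1-1/d})$ pixels, and the grid data are equivalent to white noise with a pixelwise constant drift. For the lower bound, move $m$ horizontal edges by half a pixel without crossing a design point. The law of the data is unchanged, but the drift moves by squared distance of order $m\eta^2n^{1-1/d}$.

REMARK 2.4 (Scope). The lower bounds persist in every larger class, including classes with unknown smooth variation between edges. The upper bounds are proved only for piecewise-constant targets. Part (iii) is included for comparison, and we do not prove a matching lower bound for it.

## 3. Proof of the theorem.

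Steps 1–4 give the upper bounds. Steps 5–9 prove (ii), which contains the lower bound in (i). The symbols $\lesssim$ and $\asymp$ suppress constants of the kind allowed in the theorem.

**STEP 1. Preliminaries.** Write $H$ for Hellinger distance. We use four published results.

**(A)** For dominated experiments on Polish spaces, the deficiency equals
$$\sup_\pi\inf_{\mathsf K}\int\|\mathsf KP_f-P'_f\|_{\rm TV}\,\pi(df),$$
where $\pi$ ranges over finitely supported priors. Also, for any prior and any loss in $[0,1]$, the Bayes risk in $\mathcal E$ exceeds that in $\mathcal E'$ by at most $\delta(\mathcal E,\mathcal E')$ [Le Cam (1986), Chapter 2].

**(B)** Let $D\ge1$. Suppose that, for every $\varepsilon^2\ge D/n$, each Hellinger ball of radius $\varepsilon$ in a model is covered by $e^{O(D)}$ balls of radius $\varepsilon/2$. Then $n$ independent observations yield an estimator in the model with $EH^2\lesssim D/n$ uniformly [Le Cam (1973), Birgé (1983)].

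**(C)** Let $U$ be uniform on $(-\frac12,\frac12)$ and independent of $X$. If $X$ is Poisson with mean $\lambda$, the squared Hellinger distance between the law of $2\,{\rm sgn}(X+U)|X+U|^{1/2}$ and $N(b,1)$ is
$$\lesssim\lambda^{-1}+(2\sqrt\lambda-b)^2 .$$
If $X$ is binomial with parameters $N$ and $(1+\rho)/2$, let $F_N$ be the distribution function of $X+U$ at $\rho=0$. The corresponding squared distance for $\Phi^{-1}\{F_N(X+U)\}$ is
$$\lesssim\rho^21(N\ge1)+N\rho^4+(\sqrt N\rho-b)^2 .$$
See Brown, Carter, Low and Zhang (2004), Theorems 4 and 5 and their formula (3.7). For $N=0$ the transformed variable is exactly standard normal.

**(D)** Given two laws for a sequence, let $H_i$ be the Hellinger distance between their conditional laws for term $i$, given the past. Their squared total variation distance is $\lesssim E\sum_iH_i^2$, with expectation under either law [Kabanov, Liptser and Shiryaev (1986)].

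Put $\ell=h^{1/\alpha}$ and $D=mn\eta^2h$, so that $s=h/\ell$. From (2.1) and (2.2),
$$mh\le1,\qquad 1\le n\eta^2h\le\ell^{-q}.$$
Also $n\eta^2h\le ns\ell$. A weighted geometric mean of the two upper bounds gives the first of the inequalities
$$n\eta^2h\le(ns)^{q/d},\qquad h\log n\lesssim(ns)^{q/d}\qquad(d\ge2). \tag{3.1}$$
The second follows from $(ns)^{q/d}\ge(nh)^{1/2}\ge h\sqrt n$. For $\mathcal F_{\rm hor}$ we take $h=(n\eta^2)^{-1}$.

**STEP 2. A pilot.** Fix a finitely supported prior, and draw $f$ from it. Observe one of the sampling or Gaussian experiments with index between $n/3$ and $n$. Draw $f_0$ from the posterior, and denote its levels and edges by $c_{0l}$ and $g_{0l}$. We claim that
$$E(c_l-c_{0l})^4\lesssim(m/n)^2,\qquad E\sum_l\|g_l-g_{0l}\|_1\lesssim mh. \tag{3.2}$$
Given the data, $f$ and $f_0$ have the same law. By the triangle inequality, it therefore suffices to find an estimator for each bound separately.

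Layer $l$ contains a known horizontal strip of volume $\asymp1/m$. An empirical average over that strip gives the first bound. For the drift $2\sqrt{nf}$, estimate $\sqrt{c_l}$, truncate and square.

The same strips, together with the bounds on the jumps, show that any two members of the class satisfy
$$\|f-\tilde f\|_2^2\asymp m^{-1}\sum_l(c_l-\tilde c_l)^2+\eta^2\sum_l\|g_l-\tilde g_l\|_1. \tag{3.3}$$
Each experiment with index $N$ is equivalent to $N$ independent copies of its version with index 1. In that version, $H\asymp\|f-\tilde f\|_2$.

If $h=1/m$, the second bound in (3.2) is trivial. Otherwise we verify the covering condition in (B). A ball in a normed space of dimension $O(m)$ is covered, at any fixed ratio of radii, by $e^{O(m)}$ balls. This handles the levels, and also affine or constant edges. For $\alpha<\infty$, the standard entropy bound for Hölder classes covers all $m$ edges to uniform accuracy $c'h$, for any fixed $c'>0$, using
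$$\exp\{O(mh^{-q/\alpha})\}=e^{O(D)}$$
elements. Their contribution to (3.3) is then at most $c'D/n$. Thus (B) applies and proves (3.2).

For $\alpha<\infty$, a difference $g$ of two admissible edges satisfies
$$\|\nabla g\|_1\lesssim\ell^{-1}\|g\|_1+\ell^{\alpha-1}.$$
To see this, approximate $g$ by Taylor polynomials on cubes of side $\asymp\ell$, and use equivalence of norms on polynomials. For affine $g$ we have $\|\nabla g\|_1\lesssim\|g\|_1$. With $u=f-f_0$, it follows that
$$E\sum_l\|\nabla(g_l-g_{0l})\|_1\lesssim ms,\quad E\|u\|_2^2\lesssim m\eta^2h,\quad E\|u\|_4^4\lesssim(m/n)^2+m\eta^4h. \tag{3.4}$$

**STEP 3. Kernels adapted to the pilot.** Fix $f_0$. Partition the cube into the $2m$ bands
$$\{0<\pm(x_d-g_{0l}(x'))\le1/(4m)\}$$
and the $m+1$ remaining regions. Call these sets *roots*. Each has volume $\asymp1/m$, and $f_0$ is constant on each. Every $f$ in the class is constant on each root that is not a band.

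Bisect each root repeatedly into halves of equal volume, so as to generate its Borel sets modulo null sets. The bisections of the bands will be specified in Step 4. Call all the resulting sets, including the roots, *cells*. A cell $I$ has halves $I',I''$, and $f$ has mean $f_I$ and variance ${\rm var}_If$ under the uniform law on $I$. Put
$$V=\sum_I\min(1,n|I|)\,{\rm var}_If .$$
We construct kernels in both directions between $\mathcal E_n$ and $\mathcal G_n$. They depend only on $f_0$, and their squared total variation errors at $f$ are
$$\lesssim V+m^2/n+n\|u\|_4^4+(m+\log n)\|u\|_2^2. \tag{3.5}$$
We represent white noise in the orthonormal basis formed by $|R|^{-1/2}1_R$, for roots $R$, and $|I|^{-1/2}(1_{I'}-1_{I''})$, for cells $I$.

*Poisson counts.* Let $N_I$ be the count in $I$. Put $\lambda_I=n|I|f_I$ and $\rho_I=(f_{I'}-f_{I''})/(2f_I)$. Apply the first transformation in (C) to each root count. Then, generation by generation, apply the second to $N_{I'}$ given $N_I$. The transformed variables determine the point pattern. Hence a bound on their distance from the Gaussian coefficients serves for both directions.

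Let $\beta_R^0$ and $\beta_I$ be the coefficients of $2\sqrt{nf}$, and set
$$\tilde\beta_R^0=2\sqrt{\lambda_R},\qquad \tilde\beta_I=\sqrt{n|I|}\,(\sqrt{f_{I'}}-\sqrt{f_{I''}})=\sqrt{\lambda_I}\{\rho_I+O(|\rho_I|^3)\}.$$
Telescoping $\sqrt{f_I}$ along nested cells shows that these are the coefficients of $2\sqrt n(\sqrt f+A)$, where
$$0\le A=\sum_I\{\sqrt{f_I}-\tfrac12(\sqrt{f_{I'}}+\sqrt{f_{I''}})\}1_I\lesssim\sum_I\rho_I^21_I .$$
Since $f_0$ is constant on roots, the $L^4$ inequality for the dyadic square function gives
$$\int\Big(\sum_I\rho_I^21_I\Big)^2\lesssim\|u\|_4^4.$$
By Parseval's identity, therefore,
$$\sum_R(\beta_R^0-\tilde\beta_R^0)^2+\sum_I(\beta_I-\tilde\beta_I)^2+\sum_I\lambda_I\rho_I^4\lesssim n\|u\|_4^4.$$
Both $P(N_I\ge1)$ and $E(\sqrt{N_I}-\sqrt{\lambda_I})^2$ are $\lesssim\min(1,n|I|)$. Furthermore, $\rho_I^2\lesssim{\rm var}_If$ and $\sum_R\lambda_R^{-1}\lesssim m^2/n$. Now (C) and (D) give (3.5).

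*Density estimation.* Let $\varepsilon=C_0(n^{-1}\log n)^{1/2}$, with $C_0$ large, and put $f_\varepsilon=(1-\varepsilon)f+\varepsilon f_0$. Given a sample, retain a Poisson number of its points with mean $n(1-\varepsilon)$. Add an independent Poisson process of intensity $n\varepsilon f_0$. Conversely, given a Poisson process, order its points at random and fill $n$ places. For each place, use the next point with probability $1-\varepsilon$, and a draw from $f_0$ otherwise.

In either direction, the probability of running out of points is at most $1/n$. Up to that error, the output has the required law with $f_\varepsilon$ in place of $f$. This substitution costs squared Hellinger distance $O(n\varepsilon^2\|u\|_2^2)$. Composition with the preceding kernels proves (3.5).

*Regression.* Subtract $f_0$ in both experiments. Let $N_I$ and $\bar Y_I$ be the number and average of the responses in $I$. Define
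$$Z_R^0=\sqrt{N_R}\,\bar Y_R,\qquad Z_I=(N_{I'}N_{I''}/N_I)^{1/2}(\bar Y_{I'}-\bar Y_{I''}).$$
If a required count is zero, use an independent standard normal variable instead. Given the design, the remaining variables form an orthogonal transform of the responses. Thus all the variables are conditionally independent and normal with unit variance. Denote their means by $\mu_R^0,\mu_I$, and now let $\beta_R^0,\beta_I$ be the coefficients of $\sqrt n\,u$.

Given the counts in $I'$ and $I''$, the variance of $\mu_I$ is $\lesssim1(N_I\ge1)\,{\rm var}_If$. Its mean is $(N_{I'}N_{I''}/N_I)^{1/2}(f_{I'}-f_{I''})$. The function $xy/(x^2+y^2)^{1/2}$ is Lipschitz, so
$$E\{(N_{I'}N_{I''}/N_I)^{1/2}-(n|I|/4)^{1/2}\}^2\lesssim\min(1,n|I|).$$
Consequently $E\sum_I(\mu_I-\beta_I)^2\lesssim V$. In the same way, $E(\mu_R^0-\beta_R^0)^2\lesssim|R|^{-1}\int_Ru^2$.

These sums bound the Kullback–Leibler divergence from white noise accompanied by an independent design. Discarding the design gives one kernel. Generating a design and inverting the transform gives the other. This proves (3.5).

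**STEP 4. Bound for $V$.** A volume-preserving shear, with a reflection if necessary, takes a band to $[0,1]^q\times(0,1/(4m)]$. In these coordinates $f$ is constant on
$$S=\{0<x_d\le\varphi(x')\},\qquad \varphi=\{\pm(g_l-g_{0l})\}_+,$$
and on its complement. If $p_I=|I\cap S|/|I|$, then ${\rm var}_If\le4\eta^2p_I(1-p_I)$.

For a cell with horizontal sides $r_1,\dots,r_q$ and height $t$, bisect the side corresponding to the largest of $r_1,\dots,r_q,t/s$. Break ties in a fixed order, so that the cells of one generation are congruent. Their horizontal sides are within a factor 2 of $r=\max_ir_i$.

There may be initial generations with $t>s$, in which no horizontal side has been cut. For each of them $\sum p_I=\|\varphi\|_1/t$. Their total is $O(\|\varphi\|_1/s)$.

In every other generation $t\le2sr$, and either $t\ge sr/2$ or the height has never been cut. We claim that
$$\sum p_I(1-p_I)\lesssim r^{-q}(1+\|\nabla\varphi\|_1/s), \tag{3.6}$$
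where the sum is over that generation. If the height has never been cut, there are only $O(r^{-q})$ cells. Otherwise, use
$$2|I|^2p_I(1-p_I)=\iint_{I\times I}|1_S(x)-1_S(y)|\,dx\,dy.$$
Within the band, a translation by an element of $I-I$ changes $1_S$ on volume $O(r\|\nabla\varphi\|_1+t)$. Hence the left side of (3.6) is $\lesssim(r\|\nabla\varphi\|_1+t)/(r^qt)$, which proves the claim.

Each dyadic value of $r$ occurs in boundedly many of these generations. Since $q\ge1$,
$$\sum_{r\ {\rm dyadic}}r^{-q}\min(1,nsr^d)\lesssim(ns)^{q/d}.$$
Summing over bands and using (3.2) and (3.4), we obtain $EV\lesssim\psi^2$. By (2.1), (3.1) and (3.4), the other terms in (3.5) also have expectation $O(\psi^2)$.

For $\mathcal F_{\rm hor}$, sufficiency reduces the problem to $d=1$. A generation of intervals of length $t$ then has $\sum p_I(1-p_I)\le\min(1,\varphi/t)$. A band therefore contributes $O\{\eta^2\log(2+n\varphi)\}$ to $V$. Jensen's inequality and (3.2) give $EV\lesssim m\eta^2\log(1/\eta)$. The other terms in (3.5) obey the same bound, because $\eta^2\ge m/n$.

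Finally, split $n=n_1+n_2$ as evenly as possible, and compare
$$\mathcal E_{n_1}\otimes\mathcal E_{n_2},\qquad \mathcal E_{n_1}\otimes\mathcal G_{n_2},\qquad \mathcal G_{n_1}\otimes\mathcal G_{n_2}.$$
Neighboring experiments share a factor. Given a finitely supported prior, draw the pilot from that factor and apply Step 3 to the other. The bound (3.5) remains valid with index $n_1$ or $n_2$. Result (A) and the triangle inequality prove (iii) and the upper bound in (i).

**STEP 5. A family of independent blocks.** Except with probability $e^{-cn}$, a Poisson sample with mean size $2Kn$ contains a sample of size $N\le Kn$. Since $\psi^2\ge\eta^2\ge1/n$, this error is negligible. It is therefore enough to prove (ii) for three *point experiments*:

- a Poisson process of intensity $2Knf$, with $\int f=1$;
- regression on a Poisson design of constant intensity $2Kn$;
- regression on a deterministic design.

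Let $\varepsilon_0>0$ be a small constant. Until Step 9, implicit constants do not depend on $\varepsilon_0$. Put
$$\ell_0=(2\lceil1/\ell\rceil)^{-1},\qquad h_0=\varepsilon_0h,\qquad \Lambda=n\ell_0^qh_0,$$
$$\tau=\varepsilon_0\min(1,\Lambda^{-1/d}),\qquad \lambda=\Lambda\tau^d,\qquad \gamma^2=\eta^2\Lambda\tau .$$
Then $\eta^2\Lambda\le\varepsilon_0$ and $\lambda\le\varepsilon_0$.

Start from a density whose levels alternate between two values differing by $\eta$. Take its edges to be horizontal, with edge $l$ within $1/(16m)$ of $(l-\frac12)/m$. Divide every odd-numbered edge into cubes of side $2\ell_0$. On each cube use rescaled coordinates $y'\in[-1,1]^q$, and replace the height $\bar g$ by
$$g_\theta=\bar g+h_0\zeta(y')(a\cdot y'+b),\qquad \theta=(a,b)\in\Theta=[-1,1]^q\times[-d-2,d+2].$$
Different cubes have separate parameters.

For $\alpha=\infty$, there is one cube per edge, and we take $\zeta=1$. For $\alpha<\infty$, take $\zeta$ smooth, even and compactly supported in $(-1,1)^q$. Require that $|\zeta|\le1$, that $\int\zeta=0$, and that $\zeta=1$ on $[-\frac14,\frac14]^q$. The perturbation then preserves $\int f$.

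The associated *block* is the part of the column over the cube where $|x_d-\bar g|\le(2d+2)h_0$. One case needs an adjustment. For $\alpha=\infty$ in the first point experiment and its companion, enlarge the block to the two layers adjoining the edge. Restore the mass by subtracting a constant on this block. That constant has the form $be$, where $e$ is independent of $\theta$ and $|e|\lesssim\eta mh_0$. In all other cases set $e=0$.

For small $\varepsilon_0$, all these functions belong to the required class. The blocks are disjoint, and their number is $k\asymp m\ell^{-q}$.

For a deterministic design, there are $\gtrsim1/(mh_0)$ common vertical shifts of the starting edges that give disjoint collections of blocks. One collection contains $O(nmh_0)=O(k\Lambda)$ design points. At least half of its blocks contain $O(\Lambda)$ points each. Retain those blocks, set $\theta=0$ in the others, and let $k$ denote the number retained.

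**STEP 6. Linearization within a block.** Let $L_\theta$ be the likelihood ratio relative to $\theta=0$, and let $E_0$ denote expectation at $\theta=0$. In each experiment there are vectors $v_\theta$ in a Hilbert space, and a linear isometry $\xi$ into centered random variables, such that
$$E_0L_\theta L_{\theta'}=e^{\langle v_\theta,v_{\theta'}\rangle},\qquad E_0L_\theta\xi(v)=\langle v_\theta,v\rangle. \tag{3.7}$$
For white noise or a deterministic design, $v_\theta$ is the change in the mean, and $\xi$ is the inner product with the noise. For a Poisson process with intensity measure $\mu_\theta$, take $v_\theta=d\mu_\theta/d\mu_0-1$ in $L^2(\mu_0)$, and let $\xi$ be the compensated integral. This includes regression on a Poisson design, viewed as a process of pairs $(X_i,Y_i)$.

Write $\partial F(a,b)=F(a,b+\tau)-F(a,b)$. Integrals involving $\partial$ are over the part of $\Theta$ where $|b|\le d+1$. Where $\zeta\ne0$, put $y_d=(x_d-\bar g)/\{h_0\zeta(y')\}$, so that $n\,dx=\Lambda|\zeta(y')|\,dy$.

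Let $v^0_\theta$ be $v_\theta$ computed with $e=0$. Its value at a point depends on $\theta$ only through the side of the edge on which the point lies. Thus, up to null sets,
$$\partial v_\theta^0=\kappa\,1(0<y_d-a\cdot y'-b\le\tau), \tag{3.8}$$
where $\kappa$ is independent of $\theta$. The difference vanishes where $\zeta=0$. In white noise, $|\kappa|\asymp\eta\sqrt n$. In the point experiments, $|\kappa|\lesssim\eta$; for a Poisson design this holds in root mean square over the response. It follows that
$$\sup_\theta\|v_\theta\|^2\lesssim\eta^2\Lambda\le\varepsilon_0,\qquad \int\|\partial v_\theta^0\|^2d\theta\lesssim\gamma^2. \tag{3.9}$$
For a deterministic design, the second bound holds because each of the $O(\Lambda)$ points lies in the slab (3.8) for a set of $\theta$ of measure $O(\tau)$.

If $e\ne0$, then $|\partial(v_\theta-v_\theta^0)|\lesssim|e|(\tau+\eta1_{\rm slab})$ pointwise, with an extra factor $\sqrt n$ in white noise. The block has volume $\asymp1/m$, and $ne^2/m\lesssim\eta^2\Lambda$. Hence $\|\partial(v_\theta-v_\theta^0)\|^2\lesssim\varepsilon_0\gamma^2$.

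By (3.7), the remainder $R_\theta=L_\theta-1-\xi(v_\theta)$ has covariance $\sum_{j\ge2}\langle v_\theta,v_{\theta'}\rangle^j/j!$. Therefore, by (3.9),
$$E_0(R_\theta-R_{\theta'})^2=\sum_{j\ge2}\frac{\|v_\theta^{\otimes j}-v_{\theta'}^{\otimes j}\|^2}{j!}\lesssim\varepsilon_0\|v_\theta-v_{\theta'}\|^2 .$$
Combining these estimates gives
$$E_0\int(\partial L_\theta)^2d\theta\lesssim\gamma^2,\qquad E_0\int\{\partial L_\theta-\xi(\partial v^0_\theta)\}^2d\theta\lesssim\varepsilon_0\gamma^2. \tag{3.10}$$

**STEP 7. From slabs to points.** Let $\chi$ be smooth and compactly supported on $\mathbb R^q$. Let $\Omega$ be bounded and compactly supported on $\mathbb R$, with vanishing moments of orders $0,\dots,d$. Then
$$\Big|\int\chi(a)\,\Omega(y_d-a\cdot y')\,da\Big|\lesssim(1+|y|)^{-d-2}. \tag{3.11}$$
Indeed, the integral is bounded, and it vanishes unless $|y_d|\lesssim1+|y'|$. For $|y'|\ge1$ it equals
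$$|y'|^{-1}\int\chi_*\{(y_d-t)/|y'|\}\,\Omega(t)\,dt,$$
where $\chi_*$ is the marginal of $\chi$ in the direction of $y'$. The derivatives of $\chi_*$ are bounded uniformly in that direction. Taylor expansion in $t$ proves (3.11).

Fix such a $\chi$, supported in $(-1,1)^q$, with $\int\chi=1$. Fix a nonzero smooth $\omega$, supported in $[-1,1]$, with vanishing moments of orders $0,\dots,d$. For $z$ in the grid $\mathcal Z=\tau\mathbb Z^d\cap[-\frac18,\frac18]^d$, define
$$w_z(\theta)=\tau^{q/2}\chi(a)\,\omega\{(b+a\cdot z'-z_d)/\tau\}.$$
This function is concentrated on the hyperplanes passing near $z$. It vanishes unless $|b|\le d+1$.

For each $\theta$, only $O(\tau^{-q})$ of the $w_z(\theta)$ are nonzero. Applying (3.11) to $\chi^2$ and the autocorrelation of $\omega$ gives
$$|\langle w_z,w_{\tilde z}\rangle|\lesssim\tau^d(1+|z-\tilde z|/\tau)^{-d-2}.$$
Since $|\mathcal Z|\asymp\tau^{-d}$, we conclude that
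$$\sup_\theta\sum_zw_z(\theta)^2\lesssim1,\qquad \Big\|\sum_z\sigma_zw_z\Big\|_2\lesssim1\quad\text{whenever }\max_z|\sigma_z|\le1. \tag{3.12}$$

Let $T(y)$ be the integral in (3.11) with $\Omega=\omega*1_{(0,1]}$, and put $T_z(y)=T\{(y-z)/\tau\}$. The function $T$ is continuous, and $T(0,y_d)=\Omega(y_d)$ is not identically zero. By (3.11), $\int|T_z|\lesssim\tau^d$ and $\sum_z|T_z|\lesssim1$.

A change of variable in (3.8) gives $\int w_z\,\partial v_\theta^0\,d\theta=\tau^{q/2+1}\kappa T_z$. Hence
$$\int w_z(\theta)\,\xi(\partial v_\theta^0)\,d\theta=\gamma\tau^dQ_z,\qquad Q_z=\frac{\xi(\kappa T_z)}{\eta\sqrt\lambda}. \tag{3.13}$$

In white noise at $\theta=0$, the vector $(Q_z)$ is centered Gaussian. Its variances are $\asymp1$, because $\zeta=1$ near each $z'$. The bounds on $T_z$ show that its covariance matrix has bounded absolute row sums, and hence bounded operator norm.

The point experiments behave differently. For a Poisson process,
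$$E_0|\xi(\kappa T_z)|\le2\int|\kappa T_z|\,d\mu_0\lesssim\eta\lambda.$$
For a deterministic design, summation over its $O(\Lambda)$ points in the block gives $\sum_zE_0|\xi(\kappa T_z)|\lesssim\eta\Lambda$. In both cases,
$$\tau^d\sum_zE_0|Q_z|\lesssim\sqrt\lambda\le\sqrt{\varepsilon_0}. \tag{3.14}$$

**STEP 8. A bounded decision problem.** Let $\varepsilon_1>0$ and $M\ge1$ be constants to be chosen; implicit constants in this step do not depend on them. For $\sigma\in[-1,1]^{\mathcal Z}$, put $U_\sigma=\sum_z\sigma_zw_z$, and let $\bar U_\sigma$ be its truncation to $[-M,M]$. The permitted actions are the vectors $\sigma$ with $\|U_\sigma-\bar U_\sigma\|_2\le\varepsilon_1$. Their gain is
$$\Gamma(\theta,\sigma)=\bar U_\sigma(a,b-\tau)-\bar U_\sigma(a,b),\qquad|\Gamma|\le2M .$$

Give $\theta$ the uniform prior on $\Theta$. The expected gain of a rule $\sigma$ is $|\Theta|^{-1}E_0\int\bar U_\sigma\,\partial L_\theta\,d\theta$. By (3.10), (3.12), (3.13) and the Cauchy–Schwarz inequality, it equals
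$$\frac{\gamma}{|\Theta|}\Big\{\tau^dE_0\sum_z\sigma_zQ_z+O(\varepsilon_1+\sqrt{\varepsilon_0})\Big\}, \tag{3.15}$$
uniformly over all rules. In a point experiment, (3.14) shows that this is $O\{\gamma(\varepsilon_1+\sqrt{\varepsilon_0})\}$.

In white noise, let $\sigma_z^*$ be $Q_z$ truncated to $[-1,1]$. Then $\tau^dE_0\sum_z\sigma_z^*Q_z\ge c_1$ for a fixed $c_1>0$. By (3.12) and the covariance bound, $U_{\sigma^*}(\theta)$ is an odd, $O(1)$-Lipschitz function of a standard Gaussian vector. Gaussian concentration gives $E_0U_{\sigma^*}(\theta)^4\lesssim1$, and so
$$E_0\|U_{\sigma^*}-\bar U_{\sigma^*}\|_2^2\lesssim M^{-2}.$$
At $\theta=0$, the probability that $\sigma^*$ is not permitted is therefore $O\{(M\varepsilon_1)^{-2}\}$. Use the action $0$ on that event. By the Cauchy–Schwarz inequality, this reduces the first term in the braces in (3.15) by $O\{(M\varepsilon_1)^{-1}\}$.

Choose $\varepsilon_1$ small, then $M$ large, and then $\varepsilon_0$ small. We obtain a constant $c_2>0$ with the following property in every block. Some white noise rule has expected gain at least $2c_2\gamma$, while every rule in the point experiment has expected gain at most $c_2\gamma$.

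**STEP 9. Completion.** Give the $k$ blocks independent uniform parameters $\theta_i$, and require an action $\sigma^{(i)}$ for each. Given the parameters and actions, let $B_1,\dots,B_k$ be independent Bernoulli variables with means
$$\tfrac12+\Gamma(\theta_i,\sigma^{(i)})/(4M).$$
For an integer $j$, define the loss to be the conditional probability that $\sum_iB_i\le j$. It lies in $[0,1]$. Put
$$p=\tfrac12+c_2\gamma/(4M),\qquad p'=\tfrac12+2c_2\gamma/(4M).$$
Both belong to $[\frac12,\frac34]$ when $\varepsilon_0$ is small.

In white noise, the blockwise rule of Step 8 makes $\sum_iB_i$ stochastically at least ${\rm Bin}(k,p')$.

In a point experiment, consider any rule, which may use data from all blocks. Given the data and the actions, the $\theta_i$ are independent, and hence so are the $B_i$. The conditional mean of $B_i$ is at most its maximum over permitted actions. These maxima depend on separate blocks of data, so they are independent. By Step 8 each has expectation at most $p$. Thus $\sum_iB_i$ is stochastically at most ${\rm Bin}(k,p)$.

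By (A), the deficiency is at least
$$\max_j\big[P\{{\rm Bin}(k,p')>j\}-P\{{\rm Bin}(k,p)>j\}\big]\gtrsim\min(1,\sqrt k\,\gamma). \tag{3.16}$$
For the last inequality, take $j=\lfloor(k-1)p\rfloor$. The derivative of $P\{{\rm Bin}(k,t)>j\}$ in $t$ is $kP\{{\rm Bin}(k-1,t)=j\}$. By Stirling's formula, this is $\gtrsim\sqrt k$ for $p\le t\le\min(p+k^{-1/2},\frac34)$. Chebyshev's inequality also shows that the left side of (3.16) tends to 1 if $k\gamma^2\to\infty$.

With the constants now fixed, $k\asymp m\ell^{-q}$ and $\Lambda\asymp ns\ell^d$. Therefore
$$k\gamma^2\asymp k\eta^2\min(\Lambda,\Lambda^{q/d})\asymp\min(D,\psi^2).$$
We have $D\ge1$. Also $D\ge\psi$: if $h=1/m$, then $\psi^2\le mn\eta^2\le D^2$, and otherwise $\psi^2=D\eta^{2/d}$. Hence $k\gamma^2\gtrsim\min(1,\psi^2)$, and $k\gamma^2\to\infty$ whenever $\psi\to\infty$. This proves (ii), and with it the theorem. □
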